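# Well-conditioned sigmoidal hidden layers with input weights of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Zhu and Wang showed that, for any bounded sigmoidal activation function and any $n$ distinct samples, $n$ hidden nodes can be chosen so that the hidden layer output matrix is nonsingular. Their input weights grow with $n$. This paper proves that, for samples in $\mathbb R^d$ at mutual distance at least $\delta$, input weights of norm $O(d/\delta)$ suffice, whatever the number and the diameter of the samples. The least singular value is then at least $c/n$ with $n$ nodes, and at least an absolute constant with $2n$ nodes. The order $d$ is optimal over the class of sigmoidal functions. For the normal distribution function it drops to $\sqrt d$, and for the logistic function to $\sqrt{d/\log d}$. These two orders are also optimal.

**Keywords** Feedforward neural networks · Extreme learning machine · Least singular value · Size of weights

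## 1 Introduction

A single-hidden layer feedforward neural network (SLFN) with $n$ hidden nodes can interpolate $n$ distinct samples. Huang and Babri [1] studied this for bounded nonlinear activation functions, and Pinkus [2, Theorem 5.1] proved it for all continuous nonpolynomial ones. The fact underlies the extreme learning machine (ELM) [3], which fixes the hidden layer and solves a linear system with the hidden layer output matrix $H$. Chen, Zhu and Wang [4, Theorem 2.1] gave explicit weights that make $H$ nonsingular for every bounded sigmoidal function. Madden and Thrampoulidis [5] determined the generic rank for analytic activations.

In computation one also needs the least singular value of $H$ to be large and the weights to be small. Eigenvalue bounds for separated data on a sphere were obtained by Karhadkar et al. [6] for ReLU networks, and by Becchetti et al. [7] for homogeneous activations. Bubeck et al. [8] studied the size of the weights in ReLU interpolation. For homogeneous activations, however, the scale of the input weights can be moved to the output layer. For a smooth sigmoid it cannot, and very small eigenvalues occur with random or prescribed weights [9–11]. For radial basis functions, Narcowich and Ward [12] bounded the inverse of the interpolation matrix in terms of the dimension and the separation alone. We know of no earlier bound of that kind for multivariate sigmoidal nodes with bounded weights.

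This paper gives such a bound and finds the exact order of the weights that it needs. For $n$ samples with separation $\delta$ and any number $N$ of nodes, we obtain

$$
\|W_j\|\le \frac{C_\sigma d}{\delta},\qquad s_{\min}(H)\ge c\,\frac{|N-n|+1}{\sqrt{n\max\{n,N\}}}.
$$

For the logistic function, $d$ is replaced by $\sqrt{d/\log 2d}$. The case $N=n$ contains the statement of [4, Theorem 2.1], under the same hypotheses.

Section 2 proves this estimate. Section 3 describes the resulting selection of nodes. Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2 Theoretical analysis of sigmoidal hidden layers with bounded input weights

A bounded function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. No regularity is assumed. Samples $X_1,\dots,X_n\in\mathbb R^d$, $n\ge2$, are *$\delta$-separated* if $r_{ij}:=\|X_i-X_j\|\ge\delta$ for $i\ne j$. The SLFN $\sum_{j=1}^N\beta_j\sigma(W_j\cdot X+b_j)$ has the hidden layer output matrix

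$$
H=\big(\sigma(W_j\cdot X_i+b_j)\big)_{n\times N}.
$$

We write $s_{\min}(H)$ for the least of its $\min\{n,N\}$ singular values. Vector norms are Euclidean, matrix norms are spectral, and $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$.

Three sigmoidal functions play a special role:

$$
\sigma_0(t)=\int_{-\infty}^t\frac{1-\cos s}{\pi s^2}\,ds,\qquad 
\sigma_{1/2}(t)=\int_{-\infty}^t\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds,\qquad 
\sigma_1(t)=\frac1{1+e^{-t}}.
$$

The Fourier transforms of their derivatives are, respectively,

$$
(1-|\xi|)_+,\qquad e^{-\xi^2/2},\qquad \pi\xi/\sinh(\pi\xi). \tag{1}
$$

Put $\alpha=1$ if $\sigma=\sigma_1$, $\alpha=1/2$ if $\sigma=\sigma_{1/2}$, and $\alpha=0$ for a general $\sigma$. Define

$$
R_0(d)=d,\qquad R_{1/2}(d)=\sqrt d,\qquad R_1(d)=\sqrt{d/\log 2d}.
$$

We first extract one frequency band from $\sigma$. Fix a Schwartz function $\psi$ with $\|\psi\|_1=1$ such that $\hat\psi\ge0$ is supported in $[1,2]$. Set

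$$
\gamma=\frac1{2\pi}\int\frac{\hat\psi(\xi)}{\xi}\,d\xi>0,\qquad 
\varphi_\Omega=\sigma(\cdot/\Omega)*\psi\quad(\Omega>0).
$$

Let $\tau=\frac12(\mathbf 1_{[0,1]}-\mathbf 1_{[-1,0]})$, and let $\tau_k$ be its $k$-fold convolution power. Then $\tau_k$ is supported in $[-k,k]$, and

$$
\|\tau\|_1=1,\qquad \|\tau\|_2^2=\tfrac12,\qquad |\hat\tau(\xi)|=\frac{1-\cos\xi}{|\xi|}\le\min\{1,|\xi|\}. \tag{2}
$$

**Lemma 2.1** *Let $\sigma$ be a continuous sigmoidal function.*

(a) *There is $\omega=\omega(\sigma)>0$ such that $\|\varphi_{\omega k^\alpha}\|_\infty\ge\gamma e^{-k}$ for all integers $k\ge1$.*

(b) *There is an absolute constant $C_0\ge1$ such that $\|\tau_k*\varphi_\Omega\|_\infty\ge C_0^{-k}\|\varphi_\Omega\|_\infty$.*

(c) *Each of the functions $f=\varphi_\Omega$ and $f=\tau_k*\varphi_\Omega$ is entire, and $|f(t+\mathrm iy)|\le e^{-y}\|f\|_{L^\infty(\mathbb R)}$ for $y\ge0$.*

*Proof* (a) By dominated convergence, as $\Omega\to0$,

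$$
\varphi_\Omega(0)=\int\sigma(-s/\Omega)\psi(s)\,ds\ \longrightarrow\ \int_{-\infty}^0\psi=\gamma/\mathrm i .
$$

This settles the case $\alpha=0$. For $\sigma_{1/2}$ and $\sigma_1$, integration by parts gives

$$
\varphi_\Omega(0)=\frac1{2\pi \mathrm i}\int_1^2\widehat{\sigma'}(\Omega\xi)\frac{\hat\psi(\xi)}{\xi}\,d\xi .
$$

By (1) and $\sinh x\le xe^x$ for $x\ge 0$, the modulus is at least $\gamma e^{-2\Omega^2}$ and $\gamma e^{-2\pi\Omega}$, respectively. Take $\omega=1/\sqrt2$ and $\omega=1/(2\pi)$.

(b) Since $\hat\tau$ has no zero in $(0,2\pi)$, there is a Schwartz function $\theta$ with $\hat\theta\hat\tau=1$ on $[1,2]$. Thus $\varphi_\Omega=\theta^{*k}*\tau_k*\varphi_\Omega$. Take $C_0=\max\{1,\|\theta\|_1\}$.

(c) In both cases $f=\sigma(\cdot/\Omega)*g$, where $\hat g$ is smooth and supported in $[1,2]$. Hence $f$ is entire. For $y>0$, the kernel $P_y(t)=e^{\mathrm it}y/(\pi(t^2+y^2))$ has $L^1$ norm $1$ and Fourier transform $e^{-y|\xi-1|}$. Comparing Fourier transforms gives $g(\cdot+\mathrm iy)=e^{-y}P_y*g$. Therefore $f(\cdot+\mathrm iy)=e^{-y}P_y*f$. □

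The next lemma turns such a function into a localized function on $\mathbb R^d$ by averaging over bounded weights.

**Lemma 2.2** *Let $V\ne\{0\}$ be a subspace of $\mathbb R^d$, and let $k\ge1$ and $m\ge\max\{k,\dim V\}$ be integers. There is a random vector $v\in V$ with $\|v\|\le3\sqrt{km}$ that has the following properties for every nonzero $x\in V$.*

(a) *If $f$ is entire and $|f(t+\mathrm iy)|\le Ke^{-y}$ for all real $t$ and $y\ge0$, then $|\mathbb Ef(t+v\cdot x)|\le K\|x\|^{-k}$ for all real $t$. In particular, $|\mathbb Ee^{\mathrm iv\cdot x}|\le\|x\|^{-k}$.*

(b) *If $k$ is even, then $(\mathbb E|v\cdot x|^k)^{1/k}\le2k\|x\|$.*

*Proof* Let $z$ have density proportional to $(1-\|z\|^2)^{m-(\dim V-1)/2}$ on the unit ball of $V$, and put $v=2\sqrt{k(m+1)}\,z$. The component of $z$ along any unit vector of $V$ has density $(1-s^2)^m/I_m$ on $[-1,1]$, where $I_m=\int_{-1}^1(1-s^2)^mds$. For even $k$, its $k$th moment is

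$$
\prod_{l=0}^{k/2-1}\frac{2l+1}{2m+3+2l}\le\Big(\frac k{2m+3}\Big)^{k/2}.
$$

This proves (b).

For (a), put $\eta=\frac12\sqrt{k/(m+1)}$. In the integral

$$
\mathbb Ef(t+v\cdot x)=\frac1{I_m}\int_{-1}^1(1-\zeta^2)^m f\big(t+2\sqrt{k(m+1)}\,\|x\|\zeta\big)\,d\zeta,
$$

move the path to $\zeta(s)=s+\mathrm i\eta(1-s^2)$, $-1\le s\le1$. On this path $|\zeta'|\le1+2\eta^2$ and

$$
|1-\zeta^2|=(1-s^2)\,\big|1+\eta^2(1-s^2)-2\mathrm is\eta\big|\le(1-s^2)(1+2\eta^2).
$$

The argument of $f$ has imaginary part $y=k\|x\|(1-s^2)$. Since $e^{-y}\le(k/(ey))^k$,

$$
|\mathbb Ef(t+v\cdot x)|\le K(1+2\eta^2)^{m+1}(e\|x\|)^{-k}\,\frac{I_{m-k}}{I_m}.
$$

Now $(1+2\eta^2)^{m+1}\le e^{k/2}$ and $I_l/I_{l+1}=(2l+3)/(2l+2)\le3/2$. As $3/(2\sqrt e)<1$, (a) follows. □

The following inequality is the main step.

**Lemma 2.3** *There is an absolute constant $C_1$, and for every bounded sigmoidal $\sigma$ there is a constant $C_\sigma$, with the following property. Let $X_1,\dots,X_n\in\mathbb R^d$ be $1$-separated and let $R=C_\sigma R_\alpha(d)$. Then, for all $u_1,\dots,u_n\in\mathbb R^n$,*

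$$
\sum_{i=1}^n\|u_i\|^2\le C_1nS^2,\qquad\text{where}\quad S=\sup_{\|W\|\le R,\ b\in\mathbb R}\Big\|\sum_{i=1}^n\sigma(W\cdot X_i+b)\,u_i\Big\|. \tag{3}
$$

*Proof* In Steps 1–4 we assume that $\sigma$ is continuous. Since $\|\psi\|_1=1$,

$$
\Big\|\sum_i\varphi_\Omega(v\cdot X_i+t)\,u_i\Big\|\le S\qquad(\|v\|\le R\Omega,\ t\in\mathbb R). \tag{4}
$$

We take $C_\sigma=C_2/\omega$, where $C_2$ is a sufficiently large absolute constant.

*Step 1: Classification of the samples.* Let $n_j(r)=\#\{i:r_{ij}\le r\}$. Put $\mu_{jj}=0$ and $\mu_{ji}=n_j(2r_{ij})^{-2}$ for $i\ne j$. We have $n_j(2r_{ij})\ge\max\{n_j(r_{ij}),n_i(r_{ij})\}$. Ordering the samples by their distance from a fixed sample shows that every row sum and every column sum of $(\mu_{ji})$ is at most $\sum_{l\ge2}l^{-2}<2/3$. By Schur's test, any complex matrix whose entries are bounded in modulus by the $\mu_{ji}$ has norm at most $2/3$.

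We shall construct vectors

$$
y_j=u_j+\sum_{i\ne j}E_{ji}u_i\in\mathbb C^n,\qquad |E_{ji}|\le\mu_{ji}, \tag{5}
$$

such that $\sum_j\|y_j\|^2\le CnS^2$ with $C$ absolute. This proves (3), because (5) implies $\sum\|u_j\|^2\le9\sum\|y_j\|^2$.

Set $B=(2eC_0)^4$ and $\rho=d^{1/5}$. Let $p\ge0$ be the least integer with $B^p\ge\rho$. Then $B^p\le B\rho$ and $p\le d$. Define the *level* of $j$ to be the least integer $\kappa\ge2$ such that

$$
n_j(r)\le B^{p+\kappa}r^\kappa\qquad\text{for all }r\ge1. \tag{6}
$$

Comparison of volumes gives $n_j(r)\le(3r)^d$ for $r\ge1$. Hence each level is at most $\max\{2,d\}$. Let $J_\kappa$ be the set of indices of level $\kappa$.

*Step 2: Samples of level 2.* Fix $j\in J_2$, so that $n_j(r)\le B^3\rho r^2$ for $r\ge1$. The space

$$
V_j=\operatorname{span}\{X_i-X_j:r_{ij}\le\rho\}
$$

has dimension at most $B^3\rho^3$. Apply Lemma 2.2 twice with $k=12$: to $\mathbb R^d$ with $m=12d$, and to $V_j$ with $m=\max\{12,\dim V_j\}$. Call the resulting vectors $v'$ and $v''$, and take them independent. If $V_j=\{0\}$, put $v''=0$. Let

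$$
v=B(\rho^{-1/2}v'+\rho^{1/2}v'').
$$

Then $\|v\|\le B(36+11B^{3/2})d^{2/5}\le R\omega$ if $C_2$ is large.

Let $f=\varphi_\omega$, choose $t_0$ with $|f(t_0)|\ge\frac12\|f\|_\infty$, and define

$$
y_j=\frac1{f(t_0)}\sum_i\mathbb Ef\big(t_0+v\cdot(X_i-X_j)\big)\,u_i. \tag{7}
$$

Let $i\ne j$ and $r=r_{ij}$. We use Lemmas 2.1(c) and 2.2(a). If $r>\rho$, conditioning on $v''$ gives $|E_{ji}|\le2(B\rho^{-1/2}r)^{-12}$. If $r\le\rho$, conditioning on $v'$ gives $|E_{ji}|\le2(B\rho^{1/2}r)^{-12}$. In both cases

$$
|E_{ji}|\le2B^{-12}\rho^{-2}r^{-4}\le(4B^3\rho r^2)^{-2}\le\mu_{ji}.
$$

So (5) holds. By (4) and Lemma 2.1(a),

$$
\|y_j\|\le2eS/\gamma\qquad(j\in J_2). \tag{8}
$$

*Step 3: Samples of higher level.* Fix $\kappa$ with $3\le\kappa\le d$, and put $k=2(p+\kappa)$. Then

$$
\frac{\log2d}{5\log B}\le k\le4d. \tag{9}
$$

Let $v$ be $4B$ times the vector of Lemma 2.2 for $V=\mathbb R^d$, this $k$, and $m=4d$. If $C_2$ is large, (9) gives, for each of the three values of $\alpha$,

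$$
\|v\|\le24B\sqrt{dk}\le R\,\omega k^\alpha. \tag{10}
$$

Put $\varphi=\varphi_{\omega k^\alpha}$ and $f=\tau_k*\varphi$. By Lemma 2.1 we can choose $t_0$ with

$$
|f(t_0)|\ge\tfrac12\|f\|_\infty\ge\tfrac12\gamma(eC_0)^{-k}. \tag{11}
$$

For all $j\in J_\kappa$, define $y_j$ by (7) with these $f$, $t_0$ and $v$. By (6),

$$
n_j(2r)\le(2Br)^{k/2}\qquad(j\in J_\kappa,\ r\ge1). \tag{12}
$$

Lemma 2.2(a) therefore gives $|E_{ji}|\le2(4Br_{ij})^{-k}\le(2Br_{ij})^{-k}\le\mu_{ji}$. So (5) holds again.

We estimate these $y_j$ jointly. Write

$$
G(v,t)=\sum_i\varphi(v\cdot X_i+t)\,u_i,\qquad A_j(v,t)=\tau_k(t_0-v\cdot X_j-t).
$$

Then $f(t_0)y_j=\mathbb E\int GA_j\,dt$, and $\|G\|\le S$ by (4) and (10). For distinct $i,j\in J_\kappa$, Plancherel's theorem, Lemma 2.2(a) and (2) give

$$
\begin{aligned}
\Big|\mathbb E\int A_iA_j\,dt\Big|
&\le\frac1{2\pi}\int|\hat\tau(\xi)|^{2k}\,\big|\mathbb Ee^{\mathrm i\xi v\cdot(X_i-X_j)}\big|\,d\xi\\
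&\le\frac{(4Br_{ij})^{-k}}{2\pi}\int|\hat\tau(\xi)|^{2k}|\xi|^{-k}d\xi\ \le\ (4Br_{ij})^{-k}\|\tau\|_2^2\ \le\ \mu_{ji}.
\end{aligned}
$$

Also $\mathbb E\int A_j^2\,dt\le1/2$. Hence the Gram matrix of $(A_j)_{j\in J_\kappa}$ has norm at most $2$. All these functions vanish for $t$ outside

$$
U_v=\bigcup_{j\in J_\kappa}\big(t_0-v\cdot X_j+[-k,k]\big).
$$

Bessel's inequality, applied to each coordinate of $G\mathbf 1_{U_v}$, yields

$$
|f(t_0)|^2\sum_{j\in J_\kappa}\|y_j\|^2\le2S^2\,\mathbb E|U_v|, \tag{13}
$$

where $|U_v|$ is the Lebesgue measure of $U_v$.

*Step 4: The set $U_v$ is short.* Since the level is minimal, each $j\in J_\kappa$ has a radius $r_j\ge1$ with

$$
n_j(r_j)>B^{p+\kappa-1}r_j^{\kappa-1}\ge B^{k/2-1}r_j^2. \tag{14}
$$

Go through the closed balls with centres $X_j$ and radii $r_j$ in order of decreasing radius. Keep a ball if it is disjoint from those already kept. Let $J'$ index the kept balls. Then $\sum_{j\in J'}n_j(r_j)\le n$, and every $X_i$ with $i\in J_\kappa$ lies within $2r_j$ of some $X_j$ with $j\in J'$.

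For $j\in J'$, let $M_j=\max\{|v\cdot(X_i-X_j)|:r_{ij}\le2r_j\}$. Bounding the maximum by the $\ell^k$ norm and using (12) and Lemma 2.2(b), we get

$$
\mathbb EM_j\le(2Br_j)^{1/2}\cdot4B\cdot2k\cdot2r_j\le23B^2kr_j^2.
$$

The set $U_v$ is covered by intervals of lengths $2k+2M_j$, $j\in J'$. By (14),

$$
\mathbb E|U_v|\le48B^2k\sum_{j\in J'}r_j^2\le48B^3kB^{-k/2}n.
$$

Since $B^{k/2}=4^k(eC_0)^{2k}$, (11) and (13) give

$$
\sum_{j\in J_\kappa}\|y_j\|^2\le384\gamma^{-2}B^3\,k4^{-k}\,nS^2.
$$

Different levels have different values of $k$, and $\sum_kk4^{-k}<1$. Together with (8), this proves (3) for continuous $\sigma$.

*Step 5: General $\sigma$.* By Banach's theorem [13], the Lebesgue integral extends to a positive, translation-invariant linear functional $\mathcal I$ on all bounded functions of bounded support on $\mathbb R$. For measurable $\sigma$ the ordinary integral suffices. Put

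$$
\sigma_*(x)=\mathcal I_t\big[\sigma(x+t)(1-|t|)_+\big]=\mathcal I_t\big[\sigma(t)(1-|t-x|)_+\big].
$$

The first expression shows that $\sigma_*$ is sigmoidal, and the second that it is Lipschitz. Taking inner products with unit vectors and using positivity shows that the supremum $S$ for $\sigma_*$ is at most that for $\sigma$. So (3) for $\sigma_*$, with $\alpha=0$, implies (3) for $\sigma$. □

*Remark 1* A crowded sample can be resolved only at a high frequency, where a smooth sigmoid is exponentially weak. This is the loss in (11). But crowded samples have a short projection, and Step 4 recovers the loss. Only orders $k\gtrsim\log d$ occur in Step 3, which is the origin of the logarithm in $R_1(d)$. The use of finite differences to weaken the interaction of distant points is in the spirit of the half-space discrepancy argument of Chazelle, Matoušek and Sharir [14]. The selection of balls is Vitali's.

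It remains to select $N$ nodes. The next lemma is not new. For $N<n$ it is the restricted invertibility theorem of Spielman and Srivastava [15]. For $N\ge n$ it follows from the lower barrier argument of Batson, Spielman and Srivastava [16], which we reproduce; see also [17].

**Lemma 2.4** *Suppose $h_1,\dots,h_m\in\mathbb R^n$, $n\ge2$, and $\Sigma=\frac1m\sum_lh_lh_l^T\succeq\lambda I$ with $\lambda>0$. For every $N\ge1$ there is an $n\times N$ matrix $H$, with columns taken from the $h_l$ and repetitions allowed, such that*

$$
s_{\min}(H)\ge\frac{\sqrt\lambda\,(|N-n|+1)}{4\sqrt{\max\{n,N\}}}.
$$

*Proof* After multiplying by $\Sigma^{-1/2}$, we may assume that $\Sigma=I$ and $\lambda=1$.

Let $N<n$. By [15, Theorem 2], for each $0<\epsilon<1$ there are $\lfloor\epsilon^2n\rfloor$ of the $h_l$ that form a matrix with least singular value at least $(1-\epsilon)\sqrt n$. With $\epsilon=\sqrt{N/n}$ this bound is $\sqrt n-\sqrt N\ge(n-N+1)/(4\sqrt n)$.

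Let $N\ge n$. Put $\epsilon=\sqrt{n-1}/(\sqrt N-\sqrt{n-1})$ and $\Delta=1/(1+\epsilon)$. We claim that if $M\succ0$ and $\operatorname{tr}M^{-1}\le\epsilon$, then $M-\Delta I+hh^T$ has the same two properties for some $h=h_l$.

As $M\succeq\epsilon^{-1}I\succ\Delta I$, the commuting matrices $Y=M^{-1}$ and $Z=(M-\Delta I)^{-1}$ are positive definite. Let $D=\operatorname{tr}Z-\operatorname{tr}Y=\Delta\operatorname{tr}YZ>0$. By the Cauchy–Schwarz inequality,

$$
D^2\le\Delta^2\operatorname{tr}Y\operatorname{tr}YZ^2\le\Delta\operatorname{tr}YZ^2=\operatorname{tr}Z^2-D/\Delta .
$$

The average of $h^TZ^2h/D-h^TZh$ over the $h_l$ is therefore

$$
\operatorname{tr}Z^2/D-\operatorname{tr}Z\ge1/\Delta-\operatorname{tr}Y\ge1.
$$

So some $h=h_l$ satisfies

$$
h^TZ^2h\ge D(1+h^TZh). \tag{15}
$$

The Sherman–Morrison formula then gives $\operatorname{tr}(M-\Delta I+hh^T)^{-1}\le\operatorname{tr}Z-D\le\epsilon$. This proves the claim.

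Start from $M=(n/\epsilon)I$ and apply the claim $N$ times. We obtain $HH^T+(n/\epsilon-N\Delta)I\succeq\epsilon^{-1}I$, that is,

$$
s_{\min}(H)^2\ge N\Delta-\frac{n-1}\epsilon=\big(\sqrt N-\sqrt{n-1}\big)^2\ge\frac{(N-n+1)^2}{4N}.\qquad\square
$$

Lemmas 2.3 and 2.4 give the main result.

**Theorem 2.1** *There is an absolute constant $c>0$, and for every bounded sigmoidal function $\sigma$ there is a constant $C_\sigma$, with the following property. For all $d,N\ge1$, $n\ge2$, $\delta>0$ and all $\delta$-separated $X_1,\dots,X_n\in\mathbb R^d$, there exist $W_j\in\mathbb R^d$ and $b_j\in\mathbb R$, $j=1,\dots,N$, such that*

$$
s_{\min}(H)\ge c\,\frac{|N-n|+1}{\sqrt{n\max\{n,N\}}} \tag{16}
$$

*and*

$$
\max_j\|W_j\|\le\frac{C_\sigma}{\delta}\times
\begin{cases}
d&\text{for every }\sigma,\\
\sqrt d&\text{for the normal distribution function},\\
\sqrt{d/\log2d}&\text{for the logistic function}.
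\end{cases} \tag{17}
$$

*Proof* By scaling, assume that $\delta=1$. Let $\mathcal H$ be the set of all columns $(\sigma(W\cdot X_i+b))_{i\le n}$ with $\|W\|\le C_\sigma R_\alpha(d)$ and $b\in\mathbb R$. Every positive semidefinite $n\times n$ matrix $Q$ is the Gram matrix of some $u_1,\dots,u_n$. So (3) says that

$$
\sup_{h\in\mathcal H}h^TQh\ge2\lambda\operatorname{tr}Q\quad(Q\succeq0),\qquad\text{where }\lambda=\frac1{2C_1n}. \tag{18}
$$

Suppose that the convex hull of $\{hh^T:h\in\mathcal H\}$ misses the open convex set $\{\Sigma:\Sigma\succ\lambda I\}$. Then a nonzero symmetric $Q$ satisfies $h^TQh\le\operatorname{tr}Q\Sigma$ for all $h\in\mathcal H$ and all $\Sigma\succ\lambda I$. This forces $Q\succeq0$ and $\sup_hh^TQh\le\lambda\operatorname{tr}Q$, contrary to (18).

Hence some finite convex combination $\Sigma$ of the matrices $hh^T$ satisfies $\Sigma\succ\lambda I$. Its coefficients can be taken rational, and then equal, by repeating columns. Lemma 2.4 gives (16) with $c=(32C_1)^{-1/2}$. □

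**Corollary 2.1** *Let $0<\varepsilon\le1$. Input weights satisfying (17), and biases, can be chosen so that the following hold.*

(a) *If $N=n$, then $H$ is nonsingular and $\|H^{-1}\|\le n/c$.*

(b) *If $N\ge(1+\varepsilon)n$, then $s_{\min}(H)\ge\frac12c\varepsilon\sqrt{N/n}$. Thus every target vector $T$ is interpolated exactly, with $\|\beta\|\le2(c\varepsilon)^{-1}\sqrt{n/N}\,\|T\|$.*

(c) *If $N\le(1-\varepsilon)n$, then $H$ has full column rank and $\|(H^TH)^{-1}\|\le(c\varepsilon)^{-2}$.*

*Remark 2* The weights in [4] are $-2AW/(x_{i+1}-x_i)$, where $x_i=W\cdot X_i$ are the ordered projections on one direction. For the logistic function, $A\ge\log n$. Some gap is at most $\|W\|\max r_{ij}/(n-1)$. On the grid $\{1,\dots,n^{1/d}\}^d$, the largest weight is therefore at least $n^{1-1/d}(\log n)/\sqrt d$, however $W$ is chosen. The bound (17) does not depend on $n$. In return for its large weights, the diagonal dominance in [4] yields a bounded inverse already at $N=n$. Corollary 2.1(b) needs $\varepsilon n$ further nodes for this.

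## 3 An ELM with bounded input weights

For a Lipschitz sigmoidal function, the nodes of Theorem 2.1 can be selected from a finite grid. Rescale so that $\delta=1$, and let $\mathcal H$ and $\lambda$ be as in its proof.

**Algorithm** The input consists of the samples, the target vector $T$ and the number $N$ of nodes.

*Step 1:* Take a finite grid in $\{\|W\|\le C_\sigma R_\alpha(d),\ |b|\le b_0\}$ whose columns approximate every element of $\mathcal H$ to within $\frac14\sqrt{2\lambda}$. Since $\sigma$ is Lipschitz and has limits at $\pm\infty$, a sufficiently fine grid with large $b_0$ will do.

*Step 2:* Find rational probabilities $p_h$ on these columns with $\sum p_hhh^T\succ\lambda I$. This is a semidefinite feasibility problem.

*Step 3:* Select $N$ columns as in Lemma 2.4, using the test (15) if $N\ge n$ and the procedure of [15] if $N<n$.

*Step 4:* Set $\beta=H^\dagger T$, where $H^\dagger$ is the Moore–Penrose inverse.

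To see that Step 2 is feasible, note that replacing $h$ by its grid approximation changes $\|Q^{1/2}h\|$ by at most $\frac14\sqrt{2\lambda\operatorname{tr}Q}$. So (18) holds on the grid with $9\lambda/8$ in place of $2\lambda$, and the separation argument still applies. The output therefore satisfies (16) and (17), and the hidden layer does not depend on $T$. The grid is exponentially large in $d$, and no claim of practical speed is made.

## 4 Optimality results

Throughout this section $N\ge n$. Thus $s_{\min}(H)\le\|H^Ta\|/\|a\|$ for every nonzero $a\in\mathbb R^n$.

### 4.1 The least singular value

The order $\sqrt{N/n}$ in Corollary 2.1(b) cannot be improved, even with unbounded weights.

**Proposition 4.1** *Let $\sigma$ be a nondecreasing sigmoidal function, and let the samples lie on a line. Then $s_{\min}(H)\le\sqrt{N/n}$ for all weights and biases.*

*Proof* Order the samples along the line. Each column of $H$ is monotone with values in $[0,1]$, so the squares of its successive differences sum to at most $1$. Hence two successive rows are at squared distance at most $N/(n-1)$. Let $a$ have the entries $1$ and $-1$ at these rows and $0$ elsewhere. Then $s_{\min}(H)^2\le N/(2n-2)\le N/n$. □

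### 4.2 The size of the input weights

By (1) and Fourier inversion, there is an absolute constant $L$ such that

$$
\|\sigma_\alpha^{(q)}\|_\infty\le\frac1{2\pi}\int|\xi|^{q-1}|\widehat{\sigma_\alpha'}(\xi)|\,d\xi\le(Lq^\alpha)^q\qquad(q\ge1,\ \alpha=0,\tfrac12,1). \tag{19}
$$

The next lemma detects ill-conditioning through polynomial approximation, as Schaback [18] did for radial basis functions.

**Lemma 4.1** *Let $k,\ell\ge1$ be integers and $m=(6\ell)^k$. There are $1$-separated points $Y_1=0,Y_2,\dots,Y_m\in\mathbb R^k$ and numbers $a_1=1$, $a_2,\dots,a_m\in[-1,1]$ such that, for all $w\in\mathbb R^k$ and $b\in\mathbb R$,*

$$
\Big|\sum_{i=1}^ma_i\sigma_\alpha(w\cdot Y_i+b)\Big|\le m\Big(\frac{6eL(\ell k)^\alpha\|w\|}{k}\Big)^{\ell k}. \tag{20}
$$

*Proof* Take a maximal $1$-separated subset of the ball of radius $6\ell$ about the origin. The unit balls about its points cover that ball, so it has at least $m$ points. Keep $m$ of them.

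The polynomials of degree at most $q=\ell k$ form a space of dimension $\binom{k+q}{k}\le(e(\ell+1))^k<m$. So there is a nonzero vector $(a_i)$ with $\sum a_iP(Y_i)=0$ for all such polynomials $P$. Rescale and renumber so that $a_1=1=\max|a_i|$.

Expand $\sigma_\alpha$ about $b$ to degree $q-1$. The polynomial part cancels in the sum. By (19), each remainder is at most $(Lq^\alpha)^q(6\ell\|w\|)^q/q!$. Since $q!\ge(q/e)^q$, (20) follows. Finally, translate the points by $-Y_1$, which only changes $b$. □

**Theorem 4.1** *There is an absolute constant $c'>0$ such that the following hold. In each case the samples are $1$-separated points of $\mathbb R^d$, and the conclusion holds for every $N\ge n$ and all biases.*

(a) *Let $\sigma=\sigma_0$. For all $d,\ell\ge1$ there are $n=(6\ell)^d$ samples such that*

$$
\max_j\|W_j\|\le c'd\quad\Longrightarrow\quad s_{\min}(H)\le n\sqrt N\exp(-d\,n^{1/d}/6).
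$$

(b) *Let $\sigma=\sigma_{1/2}$. For every $d$ there are $n=6^d$ samples such that, for every $K>0$,*

$$
\max_j\|W_j\|\le c'6^{-K}\sqrt d\quad\Longrightarrow\quad s_{\min}(H)\le\sqrt N\,n^{-K}.
$$

(c) *Let $\sigma=\sigma_1$. For every sufficiently large $d$ there are $n\le6d^8$ samples such that*

$$
\max_j\|W_j\|\le c'\sqrt{d/\log d}\quad\Longrightarrow\quad s_{\min}(H)\le d^{-1}\sqrt{N/n}.
$$

*Proof* For (a) and (b), use the points of Lemma 4.1 with $k=d$, taking $\ell=1$ in (b). If $c'$ is small, (20) bounds each entry of $H^Ta$ by $ne^{-\ell d}$ in (a), and by $n^{-K}$ in (b). Since $\|a\|\ge1$, both claims follow.

For (c), take $\ell=1$ and $k=\lceil\log_6d\rceil$, so that $d\le m=6^k<6d$. We place copies of the $Y_i$ in many $k$-dimensional subspaces, with the origin as their common point. The subspaces come from the usual random construction of block restricted isometries [19].

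Put $M=d^7$ and $s=\lfloor d/(500\log d)\rfloor$. For large $d$ we have $s\ge\max\{2,d/(1000\log d)\}$ and $sk\le d/16$. Let $\Gamma_1,\dots,\Gamma_M$ be independent $d\times k$ matrices with independent $\mathcal N(0,1/d)$ entries.

By [20, Theorem II.13], a $d\times q$ matrix with such entries, $q\le d$, has all its singular values within $\sqrt{q/d}+t$ of $1$, except with probability at most $2e^{-dt^2/2}$. Take $q=sk$ and $t=1/4$. Since $2M^se^{-d/32}<1$ for large $d$, we can fix the $\Gamma_l$ so that any $s$ of them, placed side by side, form a matrix with singular values in $[1/2,3/2]$.

The samples are the origin and the points $2\Gamma_lY_i$, for $1\le l\le M$ and $2\le i\le m$. The lower bound on the singular values shows that they are $1$-separated. Their number is $n\le Mm\le6d^8$. Give the origin the coefficient $1$, and give $2\Gamma_lY_i$ the coefficient $a_i/M$. This coefficient vector has norm at least $1$. Its inner product with the column of a node $(W,b)$ is

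$$
\frac1M\sum_{l=1}^M\ \sum_{i=1}^ma_i\,\sigma_1\big((2\Gamma_l^TW)\cdot Y_i+b\big). \tag{21}
$$

For any set of $s$ indices, $\sum_l\|2\Gamma_l^TW\|^2\le9\|W\|^2$. So fewer than $s$ indices satisfy $\|2\Gamma_l^TW\|>3\|W\|/\sqrt s$. For these indices, the inner sum in (21) is at most $m$ in modulus.

For every other index, $\|2\Gamma_l^TW\|\le3\sqrt{1000}\,c'$. If $c'$ is small, (20) bounds the inner sum by $m6^{-7k}\le d^{-6}$. Consequently, for large $d$, the modulus of (21) is at most

$$
\frac{sm}M+d^{-6}\le\frac1{3d^5}\le\frac1{d\sqrt n}.
$$

Summing the squares over the $N$ columns proves (c). □

*Remark 3* None of the three orders in (17) can be lowered while (16) is kept. For $\sigma_0$ and $\sigma_{1/2}$ this is true already for square matrices, and even if $c/n$ is weakened to any fixed negative power of $n$. For the logistic function it is true in the range $N\ge(1+\varepsilon)n$, for every fixed $\varepsilon>0$.

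## 5 Conclusions

The nonsingularity theorem of [4] holds with input weights that depend only on the activation function, the dimension and the separation of the samples. It also holds with an explicit lower bound on the least singular value at every width. With $(1+\varepsilon)n$ or more nodes, that bound has the best possible order. The weights needed to reach it are of order $d/\delta$ for the worst sigmoidal function, $\sqrt d/\delta$ for the normal distribution function, and $\sqrt{d/\log d}\,/\delta$ for the logistic function.

The constants have not been optimized. Two questions about the case $N=n$ are left open: whether the bound $\|H^{-1}\|=O(n)$ can be improved under (17), and whether smaller logistic weights suffice for that bound.
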